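# Measurement Complexity of Multi-Frequency Spherical Near-Field Characterization of Passive Antennas

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to an arbitrarily small power of the electrical radius $L$, the worst-case number of spherical near-field measurements needed to characterize a one-port antenna at $N_f$ frequencies in an octave. No sparsity, low rank, or frequency smoothness is assumed. The antenna is any bounded medium governed by Maxwell's equations, together with Lipschitz conductors and a locally connected passive circuit of bounded density. We assume a dipole probe, a small fixed target error, bounded adversarial noise of at least inverse-polynomial size, and a sufficiently small inverse-polynomial floor on losses. The drive voltage, probe distance, and $N_f$ are polynomially bounded. With monochromatic measurements the answer is $L^2\min(N_f,L^3)$, even if they are adaptive. The same holds for polychromatic measurements at preset probe positions. With adaptive polychromatic measurements the answer is $L^2\min(N_f,L)$, and one pass over a standard grid attains it. On dense frequency grids the cost thus falls from $L^5$ to $L^3$. The results count measurements only: our decoders use exhaustive search, and the antennas giving the lower bounds are very lossy.**

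***Index Terms*—Adaptive sensing, antenna measurements, broadband antennas, compressed sensing, metric entropy, polychromatic measurements.**

## I. Introduction

A spherical near-field to far-field transformation (NFT) recovers the radiation pattern of a device from probe readings on a surrounding sphere [2]. If the device fits in a ball of radius $L$, in units of the reciprocal wavenumber, a conventional scan takes on the order of $L^2$ readings. A broadband test repeats the scan at $N_f$ frequencies, and a resonant device forces $N_f$ to be large.

Valdez, Rezac, Wakin, and Gordon [1] shortened such tests by modeling the matrix of Wigner D-function coefficients (WDFCs) as low-rank, or as sparse after a Fourier transform in frequency. They also proposed *polychromatic* measurements, in which one reading is a randomly signed sum over frequencies, and hypothesized that these outperform monochromatic ones. The evidence for the models and for the hypothesis is numerical. This leaves open what structure the physics of an antenna guarantees, and how much a polychromatic instrument can gain.

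We answer both questions in the worst case over a broad class of passive antennas. The rest of this section states the problem and the results and reviews related work. Section II defines the models, Section III states the theorems, and Section IV concludes. The proofs are in the Supplementary Material, Sections V–VII.

### A. Notation

The ball of radius $\rho$ about $x$ is $\mathbb B(x,\rho)$, and $\mathbb B_L=\mathbb B(0,L)$. The coordinate vectors are $e_1,e_2,e_3$, and $\hat x=x/|x|$. Unmarked norms are $L_2$ or $\ell_2$ norms, and SO(3) carries its Haar probability measure. For a matrix, $\operatorname{Re}Z=(Z+Z^*)/2$. Unless stated otherwise, positive constants $c,C$ depend only on the parameter $\Lambda$ of Definition 1.

### B. Problem Statement

*Problem 1:* Given only the size of an antenna and bounds on its materials and circuitry, find the least number of noisy probe readings from which its WDFCs at $N_f$ evenly spaced frequencies can be estimated accurately in Frobenius norm. Do this for monochromatic and for polychromatic readings.

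This is the primary problem of [1], with physical constraints in place of a postulated signal model.

### C. Approach and Contributions

Table I gives the solution.

**TABLE I.** Worst-case number of readings, up to a factor $L^{\delta}$, under the hypotheses of Theorem 6

| Measurements | $N_f\le L$ | $L\le N_f\le L^3$ | $N_f\ge L^3$ |
|---|---|---|---|
| Monochromatic, adaptive or not | $L^2N_f$ | $L^2N_f$ | $L^5$ |
| Polychromatic, preset positions | $L^2N_f$ | $L^2N_f$ | $L^5$ |
| Polychromatic, adaptive | $L^2N_f$ | $L^3$ | $L^3$ |

The hypothesis of [1] therefore holds, with a gain as large as $L^2$, provided the number of readings at each position may depend on the data. Neither adaptivity nor polychromatic readings alone improve the exponent.

The argument has three parts.

1) We derive from Maxwell's equations that about $L^3$ bits describe the field of an antenna over the whole band, for all ports at once (Theorem 3).
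2) We give a scan in which every batch of polychromatic readings either halves the list of candidate antennas or settles the current probe position (Theorem 4).
3) We construct passive antennas that send each of nearly $L^3$ frequency channels into any one of nearly $L^2$ narrow beams. These give the lower bounds (Theorem 6).

### D. Prior Work

*1) Sampling of Antenna Fields:* Classical theory gives order $L^2$ samples per frequency [2], [5]. The modeling complexity of general antennas at a fixed frequency is studied in [6]. Compressive guarantees for one frequency [3], [4] and for many [1, Th. 8] require sparsity. The sparsity bound [1, Th. 9] has constants that depend on frequency derivatives of the WDFCs. No guarantee for polychromatic measurements is given in [1], and we know of no earlier separation of the two measurement types over a physical class of antennas.

*2) Information Content of Scatterers:* The count of one degree of freedom per cubic wavelength goes back to holography [7]. Entropy bounds for boundary and scattering data at a fixed object size appear in [8], [9]. At a fixed frequency, our local approximation step is the iterated Caccioppoli argument of [10], [11], which Ma [12] proved for Maxwell's equations with a better logarithmic exponent. We need a version that is uniform over a band. Locality is also used to learn elliptic solution operators in [13].

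*3) Algorithms and Constructions:* Decoding by search over a code is used in [14], and our scan builds on the halving algorithm [15]. Hiding information in a random row to defeat nonadaptive methods appears in [16]. Our hard antennas combine the butterfly factorization [17], [18] with the three-dimensional wiring method of Kolmogorov and Barzdin [19].

## II. Background

### A. Antenna Model

We choose units in which the speed of light is 1 and the band is $k\in[1,2]$. The time convention is $e^{-\mathrm ikt}$. Fix $\Lambda\ge100$, and let $Q\ge L\ge10$.

*Definition 1 (Antenna):* An antenna consists of the following.

1) A closed perfect conductor $K\subset\mathbb B_L$, possibly empty. In each ball of radius $1/\Lambda$ centered on $\partial K$, it is the region below the graph of a $\Lambda$-Lipschitz function in some Cartesian coordinates.
2) Measurable real symmetric matrix fields with $\Lambda^{-1}\le\varepsilon,\mu\le\Lambda$ and $Q^{-1}\le\sigma\le\Lambda$. Outside $\mathbb B_L$, $\varepsilon=\mu=1$ and $\sigma=Q^{-1}$.
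3) Circuit branches $\nu$ at points $x_\nu\in\mathbb B_{L-1}$, at most $\Lambda$ in each cube $n+[0,1)^3$, $n\in\mathbb Z^3$. Branch $\nu$ has a current density $J_\nu$, possibly zero, supported in $\mathbb B(x_\nu,1)$ with $\|J_\nu\|\le\Lambda$.
4) An impedance matrix $Z(k)$ with $\operatorname{Re}Z\ge Q^{-1}$ on the band and $Z_{\nu\nu'}=0$ for $|x_\nu-x_{\nu'}|>\Lambda$. Its entries are holomorphic and bounded by $\Lambda$ within distance $1/\Lambda$ of the band.
5) A list of $P$ distinct branches, called ports, and a drive voltage $V\in[0,Q]$.

The medium may have arbitrarily fine structure. The parameter $Q$ limits the sharpness of resonances, and it enters our upper bounds only through its logarithm.

When port $\nu_0$ is driven, the field $E$ and currents $I$ satisfy

$$\operatorname{curl}\mu^{-1}\operatorname{curl}E-\mathsf m_kE=\mathrm ik\,JI\quad\text{outside }K,\tag{1}$$

$$(ZI)_\nu=\langle E,J_\nu\rangle+V\delta_{\nu\nu_0},\tag{2}$$

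where $\mathsf m_k=k^2\varepsilon+\mathrm ik\sigma$ and $JI=\sum_\nu I_\nu J_\nu$. We seek $U=(E,I)$ in the Hilbert space $\mathcal X$ of pairs with $E\in H(\operatorname{curl};\mathbb R^3)$ and $E=0$ on $K$. Put

$$\mathfrak a_k(E,E')=\langle\mu^{-1}\operatorname{curl}E,\operatorname{curl}E'\rangle-\langle\mathsf m_kE,E'\rangle,$$

$$\mathfrak b_k(U,U')=\mathfrak a_k(E,E')-\mathrm ik\langle JI,E'\rangle+\mathrm ik\langle E,JI'\rangle-\mathrm ik\langle ZI,I'\rangle .$$

The weak form of (1), (2) is $\mathfrak b_k(U,U')=-\mathrm ikV\overline{I'_{\nu_0}}$ for all $U'\in\mathcal X$. The form is bounded by $C$, and

$$-\operatorname{Im}\mathfrak b_k(U,U)\ge Q^{-1}(\|E\|^2+\|I\|^2),$$

$$\operatorname{Re}\mathfrak b_k(U,U)\ge\Lambda^{-1}\|\operatorname{curl}E\|^2-C(\|E\|^2+\|I\|^2).$$

Hence

$$|\mathfrak b_k(U,U)|\ge cQ^{-1}\|U\|_{\mathcal X}^2.\tag{3}$$

By the Lax–Milgram theorem there is a unique solution, and $\|U\|_{\mathcal X}\le CQ^2$.

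### B. Measurement Models

A tangential dipole probe at radius $r\ge2L$ and *position* $g\in\mathrm{SO}(3)$ receives $(ge_1)\cdot E(rge_3)$. The test frequencies are $1+n/N_f$ for $n=1,\dots,N_f$. Let $i$ index the $N=PN_f$ pairs of a port and a test frequency, and let $w_i(g)$ be the received signal. We call $w=(w_i)$ the *pattern* and each $w_i$ a *column*. Set

$$\|w\|_{\rm rms}^2=\frac1N\sum_{i=1}^N\|w_i\|^2 .$$

By Parseval's identity this is $\|\boldsymbol A\|_F^2/N$, where $\boldsymbol A$ is the WDFC matrix. An antenna is *normalized* if $\|w_i\|\le1$ for all $i$.

A measurement selects $g$ and $u\in\mathbb C^N$ with $\|u\|\le1$, which bounds the total drive. It returns any number $y$ with

$$\Big|y-\sum_iu_iw_i(g)\Big|\le\eta .\tag{4}$$

It is *monochromatic* if $u$ has one nonzero entry. Procedures may be randomized and may use earlier readings. A procedure has *preset positions* if its sequence of probe positions, with repetitions, is drawn before any reading. All sampling schemes in [1] have preset positions.

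*Definition 2 (Measurement Complexity):* $M_{\rm poly}$ is the least $M$ for which some procedure with at most $M$ measurements achieves $\mathbb E\|\widehat w-w\|_{\rm rms}^2\le\tau^2$ for every normalized one-port antenna and all noise obeying (4). Restricting to monochromatic measurements defines $M_{\rm mono}$. Restricting instead to preset positions defines $M_{\rm pre}$.

### C. Chebyshev Interpolation

Suppose a function with values in a Hilbert space is holomorphic and bounded by 1 on a fixed Bernstein ellipse about an interval. Its interpolant at $p$ Chebyshev nodes then has error at most $Ce^{-cp}$ on the interval, with constants depending only on the shape of the ellipse [20, Ch. 8]. We use nodes of the first kind. On $[-1,1]$ their Lagrange polynomials are $p^{-1}\big(1+2\sum_{0<m<p}T_m(x_j)T_m(x)\big)$, which are bounded by 2. Tensor interpolation on a square obeys an error bound of the same form, with Lagrange polynomials bounded by 4.

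## III. Theoretical Analysis

### A. A Signal Model Implied by Maxwell's Equations

*Theorem 3 (Broadband Covering Bound):* Let $0<\zeta\le1/2$. The antennas with given $L,Q,P$ can be divided into at most

$$\exp\big(CL^3\log^{11}(Q/\zeta)\big)$$

classes such that two antennas in the same class satisfy $|E(x)-E'(x)|\le\zeta$ for every port, every $k\in[1,2]$, and every $|x|\ge2L$.

*Proof:* See Section V.

The field may vary very rapidly with frequency. The proof encodes local equations for the field, whose coefficients vary slowly.

### B. Recovery Guarantees

*Theorem 4 (Adaptive Polychromatic Estimation):* Let $0<\eta,\beta\le1/2$. There is a procedure using at most

$$CL^3\log^{12}\frac{QN}{\eta\beta}$$

measurements which, for every antenna and all noise obeying (4), achieves $\|\widehat w-w\|_{\rm rms}\le20\eta$ with probability at least $1-\beta$. It passes once over a Gauss–Legendre grid and uses independent Rademacher weights $u_i=\pm N^{-1/2}$. Only the number of readings at each position is adaptive.

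*Proof:* See Section VI.

The numbers of ports and frequencies affect this count only logarithmically. Conventional scans use on the order of $L^2PN_f$ readings.

*Theorem 5 (Monochromatic Estimation):* Let $0<\eta\le1/2$. There is a monochromatic procedure with preset positions that uses at most

$$C\big(L+\log(Q/\eta)\big)^2\min\big(N,\ \eta^{-2}L^3\log^{11}(Q/\eta)\big)$$

measurements and achieves $\mathbb E\|\widehat w-w\|^2_{\rm rms}\le(8\eta)^2$ for every normalized antenna and all noise obeying (4).

*Proof:* See Section VI.

### C. Optimality

Our main result shows that both procedures have the best possible exponents.

*Theorem 6 (Measurement Complexity of Broadband NFTs):* There is an absolute constant $\tau_0>0$ with the following property. Fix $\Lambda\ge100$, $0<\tau\le\tau_0$, $a\ge3$, and $\delta>0$. Let $Q=L^q$, where $q\ge q_0(a,\delta)$ is fixed. For all sufficiently large $L$, and whenever

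$$2L\le r\le L^a,\qquad 1\le N_f\le L^a,\qquad L^{-a}\le\eta\le\tau/25,$$

we have

$$L^{2-\delta}\min(N_f,L)\le M_{\rm poly}\le C'L^2\min(N_f,L)\log^{12}L,\tag{5}$$

$$L^{2-\delta}\min(N_f,L^3)\le M_{\rm mono},\,M_{\rm pre}\le C'L^2\min(N_f,L^3)\log^{11}L.\tag{6}$$

Here $C'$ depends only on $\Lambda,\tau,a,q$.

*Proof:* See Section VII.

*Remark 7:* For $N_f\le L^3$, (6) says that no monochromatic method improves on the conventional scan by more than a factor of order $L^\delta$ over the whole class. This is compatible with the savings that [1] observes for a horn. The antennas in our lower bounds are built from delay lines, series resonators, and passive nonreciprocal couplers. They dissipate most of their input power, and the error is measured relative to the radiated signal. We do not prove the lower bounds for the subclass of efficient antennas.

## IV. Conclusion

For the antennas of Definition 1 and the parameter range of Theorem 6, dense broadband characterization takes about $L^5$ monochromatic readings and about $L^3$ adaptive polychromatic readings. An instrument needs both polychromatic readings and data-dependent dwell times to obtain this worst-case gain.

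The constants and logarithmic factors are large, and our decoders search an exponentially long list. Whether a polynomial-time decoder can attain (5) remains open. So do the exponents for higher-order probes and for probes that move radially.

# Supplementary Material

## V. Proof of the Covering Bound

### A. Local Approximation Over the Whole Band

*Lemma 8:* There is $\rho\in(0,1/2)$, depending only on $\Lambda$, such that the following holds. For each $x\in\mathbb R^3$ and integer $p\ge1$ there is a space $\mathcal V_x\subset H(\operatorname{curl};\mathbb B(x,\rho))$ of fields vanishing on $K$, with $\dim\mathcal V_x\le Cp^5$, for which

$$\operatorname{dist}_{H(\operatorname{curl};\mathbb B(x,\rho))}(E,\mathcal V_x)\le2^{-p}\|E\|_{H(\operatorname{curl};\mathbb B(x,1))}$$

whenever $E$ vanishes on $K$ and solves (1) in $\mathbb B(x,1)$ for some $k\in[1,2]$ and some $I$. The space depends only on the conductor, medium, and current densities in $\mathbb B(x,1)$.

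*Proof:* First suppose that the cube centered at $x$ with half-side $\rho_1$ misses $K$, where $\rho_1$ is a small constant. Expand fields on this cube in antiperiodic Fourier series. All spatial frequencies then have modulus at least $1/\rho_1$. Every field splits orthogonally, frequency by frequency, into a divergence-free part and a gradient.

*Step 1: One frequency.* Fix $k$. Let $\mathcal S$ be the Hilbert space of $H(\operatorname{curl})$ solutions of (1) in $\mathbb B(x,\rho_1/2)$, with arbitrary $I$. Take concentric balls $D_0\supset\dots\supset D_{p+1}$ with equally spaced radii from $\rho_1/2$ to $\rho_1/4$. Take cutoffs $\chi_j$ supported in $D_j$ and equal to 1 on $D_{j+1}$, with $|\nabla\chi_j|\le Cp$.

For a large constant $R$, let $\mathcal S_0$ consist of those $W\in\mathcal S$ whose source vanishes in $D_0$ and for which no $\chi_jW$ contains a spatial frequency of modulus at most $Rp$. At most $C$ current densities meet $D_0$, so $\mathcal S_0$ has codimension at most $CR^3p^4$.

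Let $W\in\mathcal S_0$. Testing the equation with $\chi_j^2W$ gives the Caccioppoli inequality

$$\|\operatorname{curl}(\chi_jW)\|\le Cp\|W\|_{L_2(D_j)}.\tag{7}$$

Write $\chi_jW=W_0+\nabla\phi$ with $\operatorname{div}W_0=0$. The absence of low frequencies gives

$$\|W_0\|\le (C/R)\|W\|_{L_2(D_j)},\qquad\|\phi\|\le\|\nabla\phi\|/(Rp).$$

Testing with $\nabla(\chi_j\phi)$ gives

$$\langle\mathsf m_k\nabla\phi,\nabla\phi\rangle=-\langle\mathsf m_kW_0,\nabla\phi\rangle-\langle\mathsf m_kW,\phi\nabla\chi_j\rangle .$$

Taking real parts yields $\|\nabla\phi\|\le(C/R)\|W\|_{L_2(D_j)}$. For $R$ large enough, it follows that $\|W\|_{L_2(D_{j+1})}\le\frac12\|W\|_{L_2(D_j)}$. Iterating and applying (7) once more, we obtain

$$\|W\|_{H(\operatorname{curl};D_{p+1})}\le Cp2^{-p}\|W\|_{\mathcal S}.$$

Thus $\mathcal S_0^\perp$, restricted to $D_{p+1}$, approximates all of $\mathcal S$ with relative error $Cp2^{-p}$. Its dimension is at most $Cp^4$.

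*Step 2: All frequencies.* For $z$ in a thin Bernstein ellipse about $[1,2]$ we have $\operatorname{Re}\mathsf m_z\ge c$. For an antiperiodic field $W=W_0+\nabla\phi$ on the cube,

$$\operatorname{Re}\mathfrak a_z(W,W_0-\nabla\phi)\ge c\|\operatorname{curl}W\|^2+c\|\nabla\phi\|^2-C\|W_0\|\big(\|W_0\|+\|\nabla\phi\|\big).$$

Since $\|W_0\|\le\rho_1\|\operatorname{curl}W\|$, this is at least $c\|W\|^2_{H(\operatorname{curl})}$ when $\rho_1$ is small. The map $W\mapsto W_0-\nabla\phi$ is unitary. By Lax–Milgram, the operator $\mathsf A_z$ of the form $\mathfrak a_z$ on antiperiodic fields has a uniformly bounded inverse, which is holomorphic in $z$.

Let $E$ be a solution at frequency $k$. Let $\chi$ be a cutoff supported inside the cube and equal to 1 on $D_0$, and put $E_z=\mathsf A_z^{-1}\mathsf A_k(\chi E)$. This family is holomorphic and bounded by $C\|E\|_{H(\operatorname{curl};\mathbb B(x,1))}$, and $E_k=\chi E$. In $D_0$, the field $E_z$ solves the equation at frequency $z$ with the same right-hand side as $E$.

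Interpolate $E_z$ at $p$ Chebyshev nodes of $[1,2]$, and apply Step 1 at each node. The sum of the $p$ resulting spaces has dimension at most $Cp^5$ and does not depend on $k$. It approximates $E$ with relative error $C(e^{-cp}+p^22^{-p})$. Replacing $p$ by a constant multiple gives the stated bound.

*Step 3: Conductors.* Let $x\in\partial K$. A Lipschitz shear flattens the boundary near $x$. If fields are transformed as one-forms, (1) keeps its form, with coefficient bounds depending only on $\Lambda$. Reflect the coefficients across the plane, and extend the field and the current densities as odd fields under this reflection.

The odd part of any test field has zero tangential trace on the plane. Its restriction to the half-space outside the conductor is therefore an admissible test field. The even part contributes nothing to either side of the weak equation. So the extended field solves an equation without a conductor, and Steps 1 and 2 apply.

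Take odd parts of the approximating fields, set them to zero in the conductor, and undo the shear. This proves the lemma at boundary points, with some radius $\rho'$. Points within $\rho'/2$ of $\partial K$ use the space of a nearest boundary point. At all other points, either the field vanishes nearby or Steps 1 and 2 apply with a smaller fixed $\rho_1$. ∎

### B. Proof of Theorem 3

Let $x_j$ run over $(\rho/2)\mathbb Z^3$, and let $\chi_j$ be the trilinear hat functions of this lattice. They sum to 1 and are supported in $\mathbb B(x_j,\rho)$. Choose orthonormal bases $W_{j\alpha}$ of the spaces $\mathcal V_{x_j}$, padded with zeros to a common length $Cp^5$. For $|x_j|\ge L+1$ use the same basis for every antenna. Likewise, index the branches by a fixed set of $CL^3$ slots, at most $\Lambda$ per unit cube.

Define $\mathsf T:\ell_2\to\mathcal X$ by

$$\mathsf T\big((v_{j\alpha}),I\big)=\Big(\sum_{j,\alpha}v_{j\alpha}\chi_jW_{j\alpha},\ I\Big),$$

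with unused slots mapped to zero. Bounded overlap gives $\|\mathsf T\|\le C$. Let $\mathsf Y(k)$ be the matrix of the form $\mathfrak b_k(\mathsf T\cdot,\mathsf T\cdot)$.

Fix a port and a frequency, with solution $U$. Let $v$ consist of the currents and the coefficients of the orthogonal projections of $E$ onto the local spaces. Let $f$ have the single nonzero entry $-\mathrm ikV$ in the slot of the port. Lemma 8, bounded overlap, and the weak equation give

$$\|v\|\le CQ^2,\qquad\|\mathsf Tv-U\|_{\mathcal X}+\|\mathsf Y(k)v-f\|\le C2^{-p}Q^2.\tag{8}$$

The matrix $\mathsf Y(k)$ has at most $Cp^5$ nonzero entries per row and column, within a fixed sparsity pattern. Only $CL^3p^{10}$ entries depend on the antenna. An entry involving a field index is a polynomial in $k$ of degree at most 2 with bounded coefficients. So $Cp$ bits specify it on the band to accuracy $cp^{-5}2^{-p}$. Each of the $CL^3$ entries between branches is specified to this accuracy by $Cp^2$ bits, using Chebyshev interpolation.

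Label an antenna by these bits, the slots of its ports, and $V$ rounded to a multiple of $2^{-p}$. Since $P\le CL^3$, the label has at most $CL^3p^{11}$ bits when $p\ge\log Q$.

Suppose a second antenna, marked by primes, has the same label. Then $\|\mathsf Y-\mathsf Y'\|$ and $\|f-f'\|$ are at most $C2^{-p}$ throughout the band. By (8), $\|\mathsf Y'(v-v')\|\le C2^{-p}Q^2$. Now (3) gives

$$\|\mathsf T'(v-v')\|_{\mathcal X}^2\le CQ\,|\langle\mathsf Y'(v-v'),v-v'\rangle|\le C2^{-p}Q^5 .$$

The fields of $\mathsf Tv$ and $\mathsf T'v$ agree outside $\mathbb B_{L+2}$. Hence

$$\|E-E'\|_{L_2(|x|>L+2)}\le C2^{-p/2}Q^{5/2}.$$

Outside $\mathbb B_L$ both fields are divergence-free and solve $(\Delta+\kappa^2)E=0$, where $\kappa^2=k^2+\mathrm ik/Q$ and $\operatorname{Im}\kappa>0$. Interior regularity gives the same bound pointwise for $|x|\ge2L$. Take $p=\lceil C\log(Q/\zeta)\rceil$. ∎

## VI. Proofs of the Recovery Guarantees

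### A. A Conventional Scan

*Lemma 9:* For $0<\eta\le1/2$ there are a grid $\mathcal G\subset\mathrm{SO}(3)$ with $|\mathcal G|\le C(L+\log(Q/\eta))^2$, positive weights $\pi_g$ summing to 1, and a linear map $\mathcal R$ such that

$$\|\mathcal Ry-w_i\|\le\Big(\sum_{g\in\mathcal G}\pi_g|y_g-w_i(g)|^2\Big)^{1/2}+2\eta$$

for every $y\in\mathbb C^{\mathcal G}$ and every column of every antenna.

*Proof:* Let $\chi$ be a smooth cutoff that vanishes on $\mathbb B_{L+1}$ and equals 1 outside $\mathbb B_{L+2}$. Then $\chi E=G_\kappa*f$, where $G_\kappa(x)=e^{\mathrm i\kappa|x|}/(4\pi|x|)$ and $f=-(\Delta+\kappa^2)(\chi E)$. The source $f$ is supported in the transition shell, and interior regularity gives $\|f\|_{L_1}\le CLQ^2$.

For $|x|=r$ and $x'$ in the shell, put $\varrho=|x'|/r\le2/3$ and $z=\hat x\cdot\hat x'$. Then $|x-x'|=r(1-2\varrho z+\varrho^2)^{1/2}$. On a fixed Bernstein ellipse in $z$, this function is holomorphic, has modulus at least $cr$, and differs from $r$ by at most $CL$. So the kernel is bounded there by $e^{CL}$. By Section II-C, $E(r\hat x)$ is uniformly within $\eta$ of a vector polynomial in $\hat x$ of degree $n=\lceil C(L+\log(Q/\eta))\rceil$.

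Consider the functions $g\mapsto(ge_1)\cdot\mathbf p(ge_3)$ with $\deg\mathbf p\le n$. The squared norm of such a function is the spherical average of $\frac12(|\mathbf p|^2-|\hat x\cdot\mathbf p|^2)$, a polynomial of degree at most $2n+2$. A Gauss–Legendre product grid with $O(n^2)$ nodes and two orthogonal polarizations computes this norm exactly. Let $\mathcal R$ be weighted least squares on this space. The polynomial approximation contributes $\eta$ once on the grid and once in $L_2$. ∎

### B. Proof of Theorem 4

Form a list $\mathcal N$ with one pattern from each class of Theorem 3, taking $\zeta=\eta/\sqrt N$. At position $g$, use the distance

$$d_g(w',w'')^2=\frac1N\sum_i|w_i'(g)-w_i''(g)|^2 .$$

Let $n_0=|\mathcal G|+\log_2|\mathcal N|$ and $m=\lceil5\log(4n_0/\beta)\rceil$. Visit the positions of $\mathcal G$ in any order, and do the following at each.

1) Take a batch of $m$ readings with fresh Rademacher weights. Permanently delete every candidate that mispredicts a reading by more than $2\eta$.
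2) Repeat until a batch leaves more than half of the candidates with which it began.
3) Choose a survivor within $d_g$-distance $12\eta$ of a strict majority of the survivors, or any survivor if none qualifies. Record its $N$ values at $g$.

Finally, apply $\mathcal R$ to each column of the recorded values.

*Number of readings.* The representative of the true class predicts every reading to within $\eta+\sqrt N\zeta=2\eta$, so it is never deleted. Each batch either at least halves the list or finishes a position. There are therefore at most $n_0$ batches, and $mn_0$ obeys the stated bound.

*Accuracy.* Call a candidate $w'$ *far* if $d_g(w',w)>6\eta$, and *near* otherwise. For a far candidate, $X=\sum_iu_i(w'_i(g)-w_i(g))$ satisfies $\mathbb E|X|^2>36\eta^2$ and $\mathbb E|X|^4\le3(\mathbb E|X|^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|X|>3\eta)\ge3/16$. On that event the candidate is deleted, whatever the noise.

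Condition on the history before a batch. By Markov's inequality, the probability that far survivors outnumber a quarter of the batch's initial list is at most $4(13/16)^m\le\beta/n_0$. With probability at least $1-\beta$ this happens in no batch.

In that case, near candidates form a strict majority of the survivors after the last batch at each position. Any near candidate qualifies in step 3. Any qualifying candidate lies within $12\eta$ of a near one, and so within $18\eta$ of the truth. Lemma 9 and Minkowski's inequality give $\|\widehat w-w\|_{\rm rms}\le20\eta$. ∎

### C. Proof of Theorem 5

By Lemma 9, a full scan of one column estimates it to within $3\eta$. Scanning every column gives the first term of the minimum.

For the second term, take $\zeta=\eta$ in Theorem 3. Let $\mathcal N$ contain one normalized pattern from each class that has one. Scan $m=\lceil\eta^{-2}\log(|\mathcal N|/\eta^2)\rceil$ independent uniformly random columns. Output any member of $\mathcal N$ that is within $4\eta$ of all these estimates. The representative of the true class qualifies.

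The output is within $7\eta$ of the truth on every scanned column. A fixed candidate that errs by more than $7\eta$ on a fraction of the columns exceeding $\eta^2$ has this property with probability at most $e^{-m\eta^2}$. By a union bound, such a candidate is output with probability at most $\eta^2$. All column errors are at most 2, so the mean squared error is at most $49\eta^2+4\eta^2+4\eta^2$. ∎

## VII. Proof of Theorem 6

For the upper bounds, run the procedures with $\tau/25$ in place of $\eta$. Theorem 5 gives (6), and it gives (5) when $N_f\le L$. For $N_f>L$, use Theorem 4 with $\beta=\tau^2/20$ and project the output onto the unit ball of $\|\cdot\|_{\rm rms}$. The mean squared error is at most $(0.8\tau)^2+4\beta<\tau^2$.

For the lower bounds, fix an integer $t\ge\max(2,15/\delta)$ and set

$$h=\lfloor L^{1/(t+2)}\rfloor,\qquad\ell=h^t,\qquad p=\lceil\log^2L\rceil,\qquad D=\lfloor L/6\rfloor .$$

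From now on $L$ is large, $q\ge a+2$, and constants may depend on $a$ and $t$ unless called absolute. A quantity is *negligible* if it is $O(L^{-m})$ for every $m$. All antennas below have $K=\emptyset$, $\varepsilon=\mu=1$, and $\sigma=Q^{-1}$.

### A. Beams

Place a radiating branch at each point $y$ of the array $\mathcal A=\{0,\dots,\ell-1\}^2\times\{0\}$. Give it the current density $J_y=\vartheta\operatorname{curl}(\varphi(\cdot-y)e_1)$, where $\vartheta=Q^{-2/3}$ and $\varphi\ge0$ is a fixed smooth radial bump supported in the unit ball.

At $x=rge_3$, a unit current in this branch produces the field

$$\mathrm ik\vartheta\widehat\varphi\;\nabla G_\kappa(x-y)\times e_1=\vartheta r^{-1}e^{\mathrm ik|x-y|}\boldsymbol\alpha(x,y,k),\qquad\widehat\varphi=\int\varphi(x')\frac{\sin\kappa|x'|}{\kappa|x'|}\,dx' .$$

Since $\ell/r\to0$ and $r/Q\to0$, we have $\boldsymbol\alpha=-(4\pi)^{-1}k^2\widehat\varphi\;\hat x\times e_1+o(1)$, and its derivatives in $y/\ell$ are uniformly bounded. Also, $|\widehat\varphi|$ lies between positive absolute constants.

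Let $s(g)=(x_1,x_2)/r$. Then $|x-y|=r-\Phi(s(g),y)$, where

$$\Phi(s,y)=r-\sqrt{r^2-2r\,s\cdot y+|y|^2},\qquad\ell^{-1}\Phi(s,\ell v)=s\cdot v+O(\ell/r).\tag{9}$$

The last estimate holds on bounded sets of complex $(s,v)$, and therefore also for all derivatives.

Let $s_1,\dots,s_B$ be the points of $(3h/\ell)\mathbb Z^2$ in $[0,\frac12]^2$, so that $B$ is of order $(\ell/h)^2$. The sets $\Omega_b=\{g:|s(g)-s_b|\le h/\ell\}$ are disjoint. Fix a nonzero $\psi\in C_c^\infty((0,1)^2)$ with $0\le\psi\le1$. The currents

$$I_y^{(b)}=\psi(y/\ell)e^{\mathrm ik\Phi(s_b,y)}\tag{10}$$

produce the probe signal $\vartheta\ell r^{-1}e^{\mathrm ikr}f_b(g,k)$, where

$$f_b(g,k)=\frac1\ell\sum_{y\in\mathcal A}\psi(y/\ell)\,(ge_1)\cdot\boldsymbol\alpha\;e^{\mathrm ik(\Phi(s_b,y)-\Phi(s(g),y))}.$$

*Lemma 10:* The function $f_b$ is $O(\ell)$ everywhere and negligible outside $\Omega_b$. The norm of $\tilde f_b(\cdot,k)=1_{\Omega_b}f_b(\cdot,k)$ lies between two positive absolute constants.

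*Proof:* Write $s=s(g)$. Poisson summation gives

$$f_b=\ell\sum_{n\in\mathbb Z^2}\int\psi(v)\,(ge_1)\cdot\boldsymbol\alpha\;e^{\mathrm i\ell\phi_n(v)}\,dv.$$

By (9), $\phi_n(v)=k(s_b-s)\cdot v-2\pi n\cdot v+|s_b-s|\,O(\ell/r)$, with the same error bound for derivatives. We have $k|s_b-s|\le3.5$. Thus $|\nabla\phi_0|\ge|s_b-s|/2$, and $|\nabla\phi_n|\ge2|n|$ for $n\ne0$. Repeated integration by parts gives

$$|f_b|\le C_m\ell\,(1+\ell|s-s_b|)^{-m}\quad\text{for every }m,$$

with $C_m$ depending only on $m$. This proves the first assertion. On $\Omega_b$, the distribution of $s(g)$ has density between absolute constants, so it also proves the upper norm bound.

If $|s-s_b|\le c/\ell$ for a small absolute $c$, every phase in the sum defining $f_b$ is at most $1/10$ in modulus. Moreover, $\hat x\times e_1$ is tangential and has length at least $1/2$. Hence $|f_b|\ge c'\ell$ on a set of measure at least $c'\ell^{-2}$, for an absolute $c'>0$. ∎

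### B. Channels

Given $1\le F\le N_f$, put $\Delta_0=\lfloor N_f/F\rfloor/N_f$ and $\gamma=\sqrt p\,\Delta_0/10$. For $1\le j\le F$, let $\omega_j=1+j\Delta_0$ and

$$X_j(k)=\frac{k-\omega_j^2/k}{\gamma},\qquad H_j(k)=\big(1-\mathrm iX_j(k)\big)^{-p}.$$

With $z=|k-\omega_j|/\Delta_0$, we have $225z^2\le pX_j^2\le900z^2$ on the band. Therefore

$$e^{-450z^2}\le|H_j(k)|\le(1+112z^2)^{-1}.$$

For $z>\sqrt p$ we also have $|H_j|\le15^{-p}$, which is negligible. Let $\tilde H_j$ equal $H_j$ for $z\le\sqrt p$ and 0 otherwise. These estimates have three consequences.

- At every $k$, $\sum_j|\tilde H_j|\le2$, and at most $3\sqrt p$ terms are nonzero.
- In the *passband* $|k-\omega_j|\le\Delta_0/30$, we have $|\tilde H_j|\ge0.6$ and $\sum_{j'\ne j}|\tilde H_{j'}|\le0.05$.
- The passbands are disjoint, and each contains at least $N_f/(60F)$ test frequencies.

### C. A Passive Feed Network

*Proposition 11:* Let $q\ge q_0(a,t)$ and $0<\lambda\le1$. There is a real $T$ such that, for every $\Xi\in\{0,\pm1\}^{B\times F}$ with at most $B\ell$ nonzero entries, some one-port antenna has a pattern uniformly within $L^{-3a}$ of

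$$w^\Xi(g,k)=\lambda e^{\mathrm ikT}\sum_{b,j}\Xi_{bj}\tilde H_j(k)\tilde f_b(g,k).\tag{11}$$

*Proof:* We build a directed acyclic graph with a transfer function on each edge. The transfer between two vertices is the sum, over all routes, of the products along the routes. We then realize the graph as a circuit.

*Step 1: The beamformer.* At level $n=0,\dots,t$, partition $\mathcal A$ into blocks of $h^n\times h^n$ points, and choose a point $y_A$ in each block $A$. Partition $[0,1]^2$ into squares of side $h^{-n}$, each carrying $p^2$ tensor Chebyshev nodes.

Let $y$ lie in a level-$n$ block $A$. By (9), the $s$-gradient of $\Phi(s,y)-\Phi(s,y_A)$ is $O(h^n)$. So $e^{\mathrm ik(\Phi(s,y)-\Phi(s,y_A))}$ is bounded on the complex $h^{-n}$-neighborhood of each level-$n$ square. Interpolation gives

$$e^{\mathrm ik\Phi(s,y)}=\sum_{s'}\Big[\mathcal L_{s'}(s)\,e^{\mathrm ik(\Phi(s,y_A)-\Phi(s',y_A))}\Big]e^{\mathrm ik\Phi(s',y)}+O(e^{-cp}).\tag{12}$$

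Here $s'$ runs over the nodes of the square containing $s$, and $\mathcal L_{s'}$ are their Lagrange polynomials.

At each level $n<t$, the vertices are the $\ell^2p^2$ pairs of a block and a node. At level $t$, they are the *beam vertices* $(\mathcal A,s_b)$. Join each vertex $(A',s)$ of level $n+1$ to the $h^2p^2$ level-$n$ vertices $(A,s')$ with $A\subset A'$ that occur in (12). The transfer of such an edge is the bracket in (12). Finally, join $(\{y\},s')$ to radiator $y$ with transfer $\psi(y/\ell)e^{\mathrm ik\Phi(s',y)}$.

Applying (12) $t$ times shows that the transfer from beam vertex $b$ to radiator $y$ equals (10), up to the negligible error $O((4p^2)^te^{-cp})$. Every edge has transfer $\theta e^{\mathrm ikd}$ with real $|\theta|\le4$ and real $|d|\le C\ell\le D$.

*Step 2: The filters.* Split the nonzero entries of each row of $\Xi$ into as few groups of size at most $\ell$ as possible. There are at most $2B$ groups. For a group in row $b$, add a *filter edge* from a single port vertex to beam vertex $b$. Its transfer is $\sum_j\Xi_{bj}H_j$, summed over the group.

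At each vertex, merge the incoming edges and split the outgoing edges through binary trees of depth $\lceil2\log_2L\rceil$, discarding unused parts. Tree edges have transfer 1. All in-degrees and out-degrees are now at most 2. Every route from the port to a radiator has the same number $O(\log L)$ of edges, exactly one of which is a filter edge. The number of vertices is $O(\ell^2h^2p^4\log L)$. This is at most $D^2$, because $\ell h\le L^{1-1/(t+2)}$.

*Step 3: Wiring.* Place the vertices at distinct points of $\{0,\dots,D-1\}^2\times\{0\}$, with the radiators at their prescribed points. Route each edge straight up to an integer height in $[D,5D]$, then parallel to $e_1$, then parallel to $e_2$, then straight down.

Say that two edges conflict if their tails share a second coordinate or their heads share a first coordinate. Each edge conflicts with fewer than $4D$ others, so we can greedily give conflicting edges different heights. Each lattice point then lies on at most six paths. Each path has between $2D$ and $12D$ unit steps and stays in $\mathbb B_{L-1}$.

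*Step 4: The circuit.* Put one branch at every vertex. Along each ordinary edge, put a chain with one branch at each interior lattice point of its path. A step from branch $\nu$ to branch $\nu'$ contributes an entry $S_{\nu'\nu}(k)$, equal to a real gain times $e^{\mathrm ikd'}$.

On an edge with delay $d$, divide the total delay $13D+d$ equally among the steps, so that $1\le d'\le7$. Give the interior steps gain $1-1/D$. Their product is at least $e^{-13}$. With $c_0=e^{-13}/64$, we can choose first and last gains of modulus at most $1/4$ so that the chain has $c_0e^{13\mathrm ikD}$ times the required transfer.

Along a filter edge, use $d=0$ and lay two parallel chains with gains $1-1/D$. One is fed by the tail and the other feeds the head. Connect them by one rung for each entry $\Xi_{bj}$ of the group. The $m$th rung leaves the first chain at path point $m(p+1)$, passes through $p$ *resonant branches* tuned to $\omega_j$ at the next $p$ points, and then enters the second chain. The rungs fit, because $(\ell+1)(p+1)<2D$.

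Give the steps into and out of a rung the gains $\Xi_{bj}/(2D)$ and $1/(2D)$, and give its other steps gain $1-1/D$. All routes through the filter edge have the same delay and, apart from sign, the same gain. Choose the gains at the tail and head, of modulus at most $1/4$, so that this common gain is $c_0D^{-2}$.

Let $X(k)$ be diagonal, with entry $X_j(k)$ at a resonant branch tuned to $\omega_j$ and 0 elsewhere. Define

$$Z(k)=\gamma_*\big(\mathrm{Id}-S(k)-\mathrm iX(k)\big),\qquad\gamma_*=\min(\gamma,1).$$

On the band, every absolute row and column sum of $S$ is at most $1-1/(2D)$. Hence $\operatorname{Re}Z\ge\gamma_*/(2D)\ge L^{-a-2}$. There are at most 18 branches per lattice point, only neighboring points are coupled, and the entries are holomorphic and bounded by $\Lambda$ near the band. So the circuit satisfies Definition 1.

*Step 5: The response.* First omit the term $\langle E,J_\nu\rangle$ from (2), and call the resulting currents $I^0$. Each current is a sum over routes from the port, and each resonant branch on a route contributes a factor $(1-\mathrm iX_j)^{-1}$. Thus

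$$I_y^0=V\Gamma e^{\mathrm ikT_0}\Big(\sum_{b,j}\Xi_{bj}H_j(k)I_y^{(b)}+\text{negligible}\Big),$$

where $\Gamma\ge L^{-C}$ and $T_0$ do not depend on $\Xi$ or $q$. Take $V=\lambda r/(\Gamma\vartheta\ell)\le L^CQ^{2/3}$ and $T=T_0+r$. By Lemma 10 and the decay of $H_j$, the pattern radiated by $I^0$ differs negligibly from (11).

For the true solution, the imaginary part of (1) tested with $E$ gives $\|E\|\le Q\|JI\|\le CQ\vartheta\|I\|$. Consequently

$$\|I-I^0\|\le C\|Z^{-1}\|Q\vartheta^2\|I\|\le CL^{a+2}Q^{-1/3}\|I\|.$$

Also $\|I^0\|\le L^{a+2}V$. For large $q$, the pattern therefore changes by at most $C\vartheta\ell\|I-I^0\|\le L^CQ^{-1/3}$. Choosing $q_0$ large makes this smaller than $L^{-3a}/2$ and ensures $V\le Q$. ∎

### D. Reduction to Estimating $\Xi$

Consider a family of matrices $\Xi$ with exactly $n$ nonzero entries in each column, where $nF\le B\ell$. By Lemma 10 and the channel estimates, $\|w^\Xi(\cdot,k)\|\le C_1\lambda\sqrt n$ for an absolute $C_1\ge1$. Take $\lambda=1/(2C_1\sqrt n)$. The antennas of Proposition 11 are then normalized.

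If $\Xi_{bj}\ne\Xi'_{bj}$, then $|\sum_{j'}(\Xi-\Xi')_{bj'}\tilde H_{j'}|\ge1/2$ on passband $j$. The beams have disjoint supports and the passbands are disjoint, so

$$\|w^\Xi-w^{\Xi'}\|_{\rm rms}^2\ge c_1\frac{d_H(\Xi,\Xi')}{nF},$$

where $d_H$ is Hamming distance and $c_1$ is absolute. Set $\tau_0=\min(1,\sqrt{c_1}/40)$.

Take a procedure with $M$ measurements that meets Definition 2. Let $\widehat\Xi$ minimize $\|\widehat w-w^{\widehat\Xi}\|_{\rm rms}$ over the family. Then $\|w^{\widehat\Xi}-w^\Xi\|_{\rm rms}\le2\|\widehat w-w^\Xi\|_{\rm rms}$, and $\mathbb E\|\widehat w-w^\Xi\|^2_{\rm rms}\le(\tau+L^{-3a})^2\le4\tau^2$. Hence

$$\mathbb E\,d_H(\widehat\Xi,\Xi)\le\frac{nF}{100},\qquad\mathbb P\Big(d_H(\widehat\Xi,\Xi)\le\frac{nF}4\Big)\ge0.96.\tag{13}$$

We choose the noise so that each reading is the reading of $w^\Xi$, rounded to the lattice $\frac\eta2(\mathbb Z+\mathrm i\mathbb Z)$. This obeys (4), since $\eta/2+\sqrt{N_f}\,L^{-3a}\le\eta$. Each reading then takes one of at most $L^{5a}$ values.

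### E. The Three Lower Bounds

*1) Adaptive Polychromatic Measurements:* Let $F=\min(N_f,\ell)$, and draw $\Xi$ uniformly from $\{\pm1\}^{B\times F}$, so that $n=B$. For each value of its random seed, the procedure has at most $L^{5aM}$ possible outputs. By Hoeffding's inequality, $\Xi$ lies within distance $BF/4$ of a given output with probability at most $e^{-BF/8}$. So (13) gives $L^{5aM}e^{-BF/8}\ge0.96$, and

$$M_{\rm poly}\ge cB\min(N_f,\ell)/\log L.\tag{14}$$

*2) Preset Positions:* Let $F=\min(N_f,B\ell)$. Choose a row $b$ uniformly, fill it with independent uniform signs, and set the other rows to zero, so that $n=1$. Readings outside $\Omega_b$ are zero.

Fix the seed, and with it the positions. At least half of the sets $\Omega_b$ contain at most $2M/B$ of the $M$ positions. Given such a $b$, there are at most $L^{10aM/B}$ possible outputs. The conditional probability that $d_H\le F/4$ is therefore at most $L^{10aM/B}e^{-F/8}$. By (13), this quantity must be at least $0.92$. Since $0.92e^{F/8}\ge e^{F/25}$ for $F\ge1$,

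$$M_{\rm pre}\ge cB\min(N_f,B\ell)/\log L.\tag{15}$$

*3) Adaptive Monochromatic Measurements:* Again let $F=\min(N_f,B\ell)$ and $n=1$. Independently in each column of $\Xi$, place a uniform sign in a uniformly random row. By (11), a monochromatic reading is determined by at most $3\sqrt p$ entries of $\Xi$, whose locations depend only on the chosen position and frequency. The procedure can therefore be simulated with at most $M'=3\sqrt p\,M$ adaptive queries to entries of $\Xi$.

Call a column *found* once its nonzero entry has been queried. At most $2M'/B$ columns receive $B/2$ or more queries. A new query to an unfound column with fewer than $B/2$ earlier queries succeeds with conditional probability at most $2/B$. The expected number of found columns is thus at most $4M'/B$.

Given all the answers, the sign in an unfound column is still uniform. Hence $\mathbb E\,d_H\ge\frac12(F-4M'/B)$. Comparison with (13) gives $M'\ge BF/5$, so

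$$M_{\rm mono}\ge cB\min(N_f,B\ell)/\log L.\tag{16}$$

Finally, $B\ge cL^{2-6/t}$ and $\ell\ge cL^{1-2/t}$. Since $14/t<\delta$, (14)–(16) imply the lower bounds in (5) and (6) for large $L$. ∎
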